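# Identifying Generic Analytic Control Systems from a Single Reachable Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether nonlinear dynamics can be recovered from one reachable set, observed at an unknown time and issuing from an unknown state. We consider real-analytic control-affine systems with $n$ states and $m\le n-4$ inputs ranging over a polytope. We first prove that, for a generic system and any sufficiently short horizon, one reachable set determines the initial state and, up to the unit of time, the available velocities at every state. No parametric form is assumed: uniqueness holds among all analytic models that satisfy a mild rank condition and whose input polytope has no more edges than the true one. Almost every polynomial system of any given degree $d\ge2$ is generic in this sense. We then show that set fitting over a compact class of such models is a consistent identification method. Finally, we give examples in which uniqueness holds over long horizons, and show that it fails among smooth models.

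## I. Introduction

The goal of this paper is to determine how much of a control system is recorded in the shape of one reachable set. Consider a swarm of identical agents that leave a common state and maneuver independently. One observation of the swarm approximates a reachable set, but it shows no trajectories, inputs or velocities. We prove that the exact set can nevertheless determine the entire nonlinear dynamics.

The closest work is that of Shafa, Dong and Ornik [1], who proposed the swarm scenario. They recover a generic discrete-time, single-input linear system from its first $n+1$ reachable sets, given the initial state and an asymmetric input interval. They also treat symmetric intervals in the plane. Uniqueness theorems for continuous-time linear systems with coinciding reachable sets go back to Hájek [2] and to Hautus and Olsder [3]. In these results the unknowns are matrices. Nonlinear identifiability results, whether for unknown functions [4] or for coefficients recovered from one experiment [5], use measured responses. Here the unknowns are arbitrary analytic vector fields, and the datum is one set. To our knowledge, no earlier uniqueness theorem covers this setting.

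Our theorem concerns continuous-time systems with polytopic inputs and $n\ge m+4$. It requires a generic system, a condition on the horizon that holds for all short times, and competing models that obey a rank condition and a bound on the number of edges. Some genericity is necessary, since a linear system always shares its reachable set with a time-reversed system.

The proof studies bang-bang pieces of the boundary, as is done in low dimensions by Krener and Schättler [6], but only near the corners of the set. Two further ideas are borrowed. Osgood [7] observed that no nonzero analytic germ at the origin vanishes on the surface $(\varepsilon,\varepsilon s,\varepsilon se^s)$. We show that boundary pieces of a generic reachable set behave similarly, so that identities on them extend to open sets. The resulting identity concerns a field of cones, from which we recover the dynamics. The rigidity of cone fields is a theme of Hwang and Mok [8], although none of their results is used.

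Section II formulates the problems and recalls the first variation of the endpoint map. Section III introduces the assumptions, proves that they are generic, and establishes uniqueness. Section IV treats recovery from approximate data. Section V gives examples.

### A. Notation

The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The flow of a vector field $X$ is $e^{tX}$. We write
$$[X,g]=\mathrm{ad}_Xg=Dg\,X-DX\,g,\qquad \psi^*g=(D\psi)^{-1}\,g\circ\psi,$$
so that $\partial_t(e^{tX})^*g=[X,(e^{tX})^*g]$. A wedge product of vectors vanishes exactly when they are linearly dependent. A subset of $\mathbb R^d$ is *Zariski dense* if no nonzero polynomial vanishes on it. The polar of a cone $K$ is $K^\circ=\{p: p\cdot x\le0\ \ \forall x\in K\}$. Divided differences, with repeated nodes allowed, are written $\varphi[t_0,\dots,t_k]$.

## II. Problem Statement

Fix a connected open set $\Omega\subset\mathbb R^n$. A *model* $\mathcal M=(f,G,\mathcal U,x_0,T)$ is a system
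$$\dot x=f(x)+G(x)u,\qquad x(0)=x_0,\qquad u(t)\in\mathcal U,\qquad t\in[0,T].\tag{1}$$
Here $f$ and $G$ are real-analytic on $\Omega$, $T>0$, and $\mathcal U\subset\mathbb R^m$, $m\ge1$, is a convex polytope with nonempty interior. Controls are measurable. We assume that all trajectories exist on $[0,T]$ and stay in one compact subset of $\Omega$, which is automatic for small $T$.

**Definition 1.** Let $E(u)=x(T)$ be the endpoint of the trajectory with control $u$. The *reachable set* $\mathcal R$ is the image of $E$. For a vertex $v$ of $\mathcal U$, the *vertex field* is $X_v=f+Gv$, and the *corner* is $c_v=e^{TX_v}x_0$.

Whenever an oriented edge $(v,v')$ of $\mathcal U$ is fixed, we write
$$X=X_v,\qquad Y=X_{v'},\qquad g=Y-X.$$

**Definition 2.** A model is *regular* if, for every vertex $v$ and at every point $e^{tX_v}x_0$ with $t\in[0,T]$, the matrix $G$ has full column rank and $g,[X,g]$ are linearly independent for each edge leaving $v$.

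For a single-input linear system $\dot x=Fx+bu$, regularity only asks that $b$ and $Fb$ be independent.

Changing the unit of time or relabeling the inputs does not affect $\mathcal R$. We therefore call two models *equivalent* if
$$\tilde x_0=x_0,\qquad \tilde T\big(\tilde f(x)+\tilde G(x)\tilde{\mathcal U}\big)=T\big(f(x)+G(x)\mathcal U\big)\quad\forall x\in\Omega.$$

**Problem 1.** Decide whether $\mathcal R$ determines $\mathcal M$ up to equivalence.

We begin by relating $\mathcal R$ to the dynamics. Let $\Phi_u$ be the transition matrix of the linearization of (1) along the trajectory of $u$, and put $W_u(t)=\Phi_u(T,t)G(x(t))$. The following facts are standard [9]. The trajectory and $\Phi_u$ are Lipschitz functions of $u$, from the $L^1$ norm to the uniform norm. The set of controls is weak-$*$ compact, and $E$ is weak-$*$ continuous. Moreover,
$$E(u')-E(u)=\int_0^T\Big(\int_0^1W_{u+\theta(u'-u)}(t)\,d\theta\Big)\big(u'(t)-u(t)\big)\,dt.\tag{2}$$

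Suppose that $u$ is piecewise constant, takes values in the vertices, and is the only control reaching $E(u)$. Then
$$E(u')\to E(u)\quad\Longrightarrow\quad\|u'-u\|_1\to0.\tag{3}$$
Indeed, compactness gives weak-$*$ convergence. Each vertex $v$ has a linear functional $\ell$ with $\ell(h-v)\ge|h-v|$ on $\mathcal U$, which upgrades this to $L^1$ convergence.

For a control $u=v+\alpha(t)(v'-v)$ with values in an edge, put $w_u=W_u(v'-v)$. Differentiation gives
$$w_u'=\Phi_u(T,t)[X,g](x(t)),\qquad w_u''=\Phi_u(T,t)\big([X,[X,g]]+\alpha[g,[X,g]]\big)(x(t)),\tag{4}$$
the second identity holding almost everywhere. For the constant control $v$ we write
$$w=w_v,\qquad \beta(t)=\Phi_v(T,t)[g,[X,g]](x(t)).$$

The normal cone of $\mathcal R$ at $z$ is
$$N(z)=\{p:\ p\cdot(z'-z)\le o(|z'-z|)\text{ as }z'\to z\text{ in }\mathcal R\}.$$
It depends only on the set $\mathcal R$ near $z$. We use the following form of the maximum principle.

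**Lemma 1.** *If $E(u)=z$ and $p\in N(z)$, then $u(t)$ maximizes $h\mapsto p\cdot W_u(t)h$ over $\mathcal U$ for almost every $t$.*

*Proof.* Apply (2) to $u+\theta(u^*-u)$ and let $\theta\downarrow0$. This gives $\int p\cdot W_u(u^*-u)\,dt\le0$ for every control $u^*$. Now choose $u^*$ to be a pointwise maximizer. ∎

**Problem 2.** Recover $\mathcal M$, up to equivalence, from increasingly accurate approximations of $\mathcal R$.

We start with Problem 1.

## III. Uniqueness of the System Model

Without further assumptions, uniqueness fails. The linear systems
$$\dot x=Fx+bu,\quad x(0)=x_0,\qquad\text{and}\qquad \dot x=-Fx+e^{TF}bu,\quad x(0)=e^{2TF}x_0\tag{5}$$
have the same reachable set at time $T$, as one sees by replacing $u(t)$ with $u(T-t)$. They are not equivalent when $F\ne0$.

### A. Generic Assumptions

For an oriented edge, let $g_t=(e^{tX})^*g$ and define
$$A(t)=g_t(x_0),\quad B(t)=A'(t),\quad Q(t)=Dg_t(x_0)A(t),\quad C(t)=Dg_t(x_0)A(0).$$

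**Definition 3.** A model is *generic* if the following hold for every oriented edge.

- **(G1)** At $x_0$, the columns of $G$ together with $f$ are linearly independent. So are the columns of $G$ together with $\mathrm{ad}_Xg$, $\mathrm{ad}^2_Xg$, $\mathrm{ad}^3_Xg$ and $[g,[X,g]]$.
- **(G2)** The $4n$ components of $A,B,Q,C$ are algebraically independent over $\mathbb R$.
- **(G3)** The pairs $(\xi,M)\in\mathbb R^n\times\mathbb R^{n\times n}$ such that
$$\big(Dg_t(x_0)\xi-MA(t)\big)\wedge A(t)\wedge B(t)=0\quad\text{for all small }t\tag{6}$$
form a space of dimension at most two.

These conditions do not involve $T$, and (G1) forces $n\ge m+4$. Note that $(X(x_0),DX(x_0))$ and $(0,I)$ always solve (6). The next lemma shows that the conditions are prevalent in the sense of [10].

**Lemma 2.** *Let $n\ge m+4$, and fix $\mathcal U$, $x_0$ and any analytic $(f,G)$. For almost every polynomial pair $(f_1,G_1)$ of degree at most two, $(f+f_1,G+G_1)$ is generic. In particular, for each $d\ge2$, almost every polynomial system of degree at most $d$ is generic.*

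*Proof.* Take $x_0=0$. Each condition consists of at most countably many lower bounds on ranks of matrices. For (G2), one fixes a degree bound and lists the Taylor coefficients of each monomial in $A,B,Q,C$ as a column. For (G3), one lists the Taylor coefficients of (6).

The minors are homogeneous polynomials in finitely many derivatives of $(f,G)$ at $0$. This is clear for (G1). In the other cases, the coefficient of $t^k$ has degree $k$ plus a constant depending on the column.

If a minor is nonzero at a quadratic pair $(f^*,G^*)$, homogeneity makes it nonzero at $(f,G)+\lambda(f^*,G^*)$ for large $\lambda$. It is then a nonzero polynomial in $(f_1,G_1)$ and vanishes only on a null set. It therefore suffices to give a quadratic example for each rank bound. The last assertion then follows from Fubini's theorem. For a given edge, every quadratic pair $(X,g)$ comes from a quadratic pair $(f,G)$.

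Constant fields satisfy the first part of (G1). For the second part, take $g=e_1$ and $X=x_1e_2+x_2e_3+x_3e_4+x_1^2e_5$, and let the remaining input directions be $e_6,\dots,e_{m+4}$. The four brackets at $0$ are $-e_2,e_3,-e_4,-2e_5$.

For (G2) and (G3), let $\lambda_1=0$ and let $\lambda_2,\dots,\lambda_n$ be rationally independent reals. Take
$$g=\sum_{j\ge2}e_j,\qquad X=e_1+x_1\sum_i\lambda_ix_ie_i+\delta Z,\qquad Z_i=\sum_{j\notin\{1,i\}}(x_j+x_j^2).$$
In the rest of this proof, a superscript $0$ denotes the value at $\delta=0$, and a dot denotes the $\delta$-derivative there.

*Independent integrals.* Put $\eta_j=e^{\lambda_jt^2/2}$ and $\mathbb F=\mathbb C(t,\eta_2,\dots,\eta_n)$. The generators of $\mathbb F$ are algebraically independent, by comparison of growth rates. For $j\notin\{1,i\}$ define
$$I_{ij}=\int_0^t\eta_j/\eta_i,\qquad J_{ij}=\int_0^t\eta_j^2/\eta_i.$$
We claim that these functions are algebraically independent over $\mathbb F$. Ostrowski's theorem [11] states that if antiderivatives of elements of $\mathbb F$ are algebraically dependent over $\mathbb F$, then a nontrivial constant linear combination of them lies in $\mathbb F$.

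Our integrands are distinct nonconstant Laurent monomials in the $\eta_j$. Rescaling the $\eta_j$ by nonzero constants defines automorphisms of $\mathbb F$ that commute with $d/dt$ and separate these monomials. Dependence would thus give a single function $e^{\mu t^2}$, $\mu\ne0$, an antiderivative in $\mathbb F$. By Liouville's theorem it has no elementary antiderivative [12], which proves the claim.

*First variations.* We have
$$g_t^0(y)=\sum_{j\ge2}e^{-\lambda_j(y_1t+t^2/2)}e_j,\qquad \dot g_t=[H_t,g^0_t],\qquad H_t=\int_0^t(e^{\tau X^0})^*Z\,d\tau.$$
On the hyperplane $y_1=0$, to which $g^0_t$ is tangent,
$$\big((e^{tX^0})^*Z\big)_i=\sum_{j\notin\{1,i\}}\frac{\eta_jy_j+\eta_j^2y_j^2}{\eta_i}-t\lambda_iy_i\sum_{j\ge2}(\eta_jy_j+\eta_j^2y_j^2),$$
$$(\dot g_t)_i=-t\lambda_i\eta_i^{-1}(H_t)_1-\sum_{j\ge2}\eta_j^{-1}\partial_j(H_t)_i.$$
The functions $t\eta_j$ and $t\eta_j^2$ have antiderivatives in $\mathbb F$. With sums over $j\notin\{1,i\}$, it follows that
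$$\dot A_i\equiv-\sum_j I_{ij}/\eta_j,\qquad \dot B_i\equiv\sum_j t\lambda_jI_{ij}/\eta_j\pmod{\mathbb F}.$$
Modulo the $\mathbb F$-span of $1$ and all the $I_{ij}$, we also get
$$\dot Q_i\equiv-2\sum_jJ_{ij}/\eta_j^2,\qquad \dot C_i\equiv-2\sum_jJ_{ij}/\eta_j,\qquad \partial_l(\dot g_t)_1(0)\equiv-2J_{1l}/\eta_l\quad(l\ge2).$$
Thus the components of $\dot A,\dot B,\dot Q,\dot C$ are affine functions of the integrals, with linear parts independent over $\mathbb F$. They are therefore algebraically independent over $\mathbb F$.

For $l\ge2$, let $\mu_l$ be the determinant of the first three rows of $(\partial_lg_t(0),A,B)$. Since $\partial_lg^0_t=0$ and $A^0_1=B^0_1=0$,
$$\dot\mu_l=\partial_l(\dot g_t)_1(0)\,(A_2^0B_3^0-A_3^0B_2^0).$$
The last factor is a nonzero element of $\mathbb F$. Hence $\dot A,\dot B,\dot\mu_2,\dots,\dot\mu_n$ are also algebraically independent over $\mathbb F$.

*Passing to $\delta\ne0$.* Let $V$ be either of the lists $(A,B,Q,C)$ and $(A,B,\mu_2,\dots,\mu_n)$. The entries of $V^0$ lie in $\mathbb F$. Fix a degree bound, and suppose that $V$ satisfies a nontrivial relation within that bound for every small $\delta$.

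Linear algebra over convergent power series in $\delta$ then gives a nonzero polynomial $P_\delta$, with such series as coefficients, for which $P_\delta(V)=0$. The series $P_\delta(V^0+\delta\zeta)\in\mathbb F[\zeta][[\delta]]$ is nonzero, since the substitution is invertible over $\mathbb F((\delta))$. Its lowest coefficient is a nonzero polynomial over $\mathbb F$ vanishing at $\zeta=\dot V$, a contradiction. So for each degree bound there is a $\delta$ with no such relation. This settles (G2).

For (G3), take $\delta$ such that the second list has no relation of degree at most three. Let $(\xi,M)$ solve (6). As $X(0)=e_1$, we may subtract a multiple of $(X(0),DX(0))$ to make $\xi_1=0$. The first three rows of (6) express $\sum_l\xi_l\mu_l$ as a cubic in $A,B$, so $\xi=0$. Then $MA\wedge A\wedge B$ vanishes as a polynomial in $A,B$, so $M$ is scalar. ∎

We next state what is needed of the horizon.

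**Definition 4.** A model has a *proper horizon* if it is regular and the following hold.

- **(H1)** For each vertex $v$, only the constant control $v$ reaches $c_v$. Also, $f$ and the columns of $G$ are linearly independent at $c_v$.
- **(H2)** For each oriented edge $(v,v')$, each $s\in(0,T)$ and each $\omega\in\{0,T\}$, there is $p=p_{s,\omega}$ with these properties. The function $\varphi=-p\cdot w$ has a zero of order exactly two at $s$, has a simple zero at $\omega$, and is positive elsewhere on $[0,T]$. For every other neighbor $h$ of $v$, we have $p\cdot W_v(t)(h-v)<0$ on $[0,T]$.
- **(H3)** For each oriented edge and each $\omega$, there is a nonempty open interval of $s$ for which $p$ can also be chosen with $\varphi''(s)>p\cdot\beta(s)$.

**Lemma 3.** *Under (G1), every sufficiently small $T>0$ is proper.*

*Proof.* Regularity and independence at the corners follow by continuity. Given $v$, choose $\ell$ with $\ell\cdot G(x_0)(h-v)\ge2|h-v|$ on $\mathcal U$. For small $T$, (2) gives $\ell\cdot(E(u)-c_v)\ge\|u-v\|_1$. This proves (H1).

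Let $\lambda$ be a linear functional whose maximum over $\mathcal U$ is attained exactly on the edge $[v,v']$. Complete $v'-v$ to a basis by $d_2,\dots,d_m$. Impose on $p$ the $m+4$ linear conditions
$$\varphi[s]=\varphi[s,s]=\varphi[s,s,\omega]=0,\quad \varphi'''(s)=\pm1,\quad p\cdot\beta(s)=0,\quad p\cdot W_v(s)d_j=\lambda(d_j),$$
with sign $+$ for $\omega=0$ and $-$ for $\omega=T$. As $T\to0$, the functionals involved converge, uniformly in $s$, to functionals that are independent by (G1). There are thus uniformly bounded solutions $p$.

For small $T$, the sign of $\varphi'''$ is then constant on $[0,T]$. The identity $\varphi(t)=(t-s)^2(t-\omega)\varphi[s,s,\omega,t]$ gives the required zeros and signs. Finally, $p\cdot W_v(t)\to\lambda$ uniformly, which gives the inequalities for the other neighbors. ∎

We can now answer Problem 1.

**Theorem 1.** *Let $n\ge m+4$, and let $\mathcal M$ be generic with a proper horizon. Let $\tilde{\mathcal M}$ be any regular model on $\Omega$ whose input polytope has at most as many edges as $\mathcal U$. If $\tilde{\mathcal R}=\mathcal R$, then the models are equivalent. More precisely, $\tilde x_0=x_0$, and there is a bijection $v\mapsto\tilde v$ of vertices such that*
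$$\tilde T\tilde X_{\tilde v}=TX_v\quad\text{on }\Omega.$$
*It suffices that $\tilde{\mathcal R}$ and $\mathcal R$ agree in some neighborhood of each corner of $\mathcal M$.*

The second model need not be generic, and its horizon is arbitrary. For two single-input models, the condition on edges is automatic. We assume the hypotheses of Theorem 1, in their local form, for the rest of this section.

### B. Matching the Corners

Let $K_v$ be the convex cone generated by the vectors $W_v(t)(h-v)$, where $t\in[0,T]$ and $h$ is a neighbor of $v$.

**Lemma 4.** *In any model, suppose that only the control $v$ reaches $c_v$, and that some $p_*$ is strictly negative on all generators of $K_v$. Then $\|u-v\|_1=O(|E(u)-c_v|)$ as $E(u)\to c_v$, and $N(c_v)=K_v^\circ$.*

*Proof.* By (2),
$$E(u)-c_v=\int_0^TW_v(u-v)\,dt+O(\|u-v\|_1^2).\tag{7}$$
The edges at $v$ generate a cone containing $\mathcal U-v$. Hence the integral lies in $K_v$, and its product with $p_*$ is at most $-\gamma\|u-v\|_1$ for some $\gamma>0$. Together with (3), this gives the estimate and the inclusion $K_v^\circ\subset N(c_v)$. Lemma 1 gives the other inclusion. ∎

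Lemma 4 applies to $\mathcal M$, with $p_*=p_{s,0}+p_{s',T}$ for any $s\ne s'$. This vector lies in the interior of $K_v^\circ$.

**Lemma 5.** *There is a bijection $v\mapsto\tilde v$ of vertices such that $\tilde v$ is the only control of $\tilde{\mathcal M}$ reaching $c_v$, and Lemma 4 applies to $\tilde{\mathcal M}$ there. The edges at $v$ and at $\tilde v$ can be matched bijectively so that, for matched edges,*
$$\tilde w(t)=\rho(t)\,w(\theta(t)),\tag{8}$$
*where $\rho>0$ is analytic and $\theta:[0,\tilde T]\to[0,T]$ is an analytic diffeomorphism.*

*Proof.* Let $\tilde u$ reach $c_v$. Apply Lemma 1 to a countable dense subset of $K_v^\circ$. By continuity and compactness, for every $t$ some point of $\tilde{\mathcal U}$ maximizes $p\cdot\tilde W_{\tilde u}(t)$ simultaneously for all $p\in K_v^\circ$. If $\tilde W_{\tilde u}(t)$ is injective, this point is the unique maximizer for the interior vector $p_*$. It is then a vertex, and it remains the unique maximizer for $p_*$ at nearby times.

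Injectivity holds at $t=0$. Call the resulting vertex $\tilde v$. If $\tilde v$ is the unique maximizer on $[0,t_1)$, then $\tilde u=\tilde v$ there, and regularity gives injectivity at $t_1$. It follows that $\tilde v$ is the unique maximizer on all of $[0,\tilde T]$, and $\tilde u\equiv\tilde v$. In particular $\tilde v$ uniquely maximizes $p_*\cdot\tilde G(c_v)$, so it does not depend on $\tilde u$.

Lemma 4 now applies to both models. The two cones are closed and have the same polar, so $\tilde K_{\tilde v}=K_v$.

Normalize all generators to lie in the hyperplane $p_*\cdot x=-1$. By regularity, each edge of either model gives an immersed analytic arc. Let $\Gamma$ be the arc of an edge at $v$. For $t\in(0,T)$, the vector $p_{t,0}+p_{t,T}$ vanishes on $w(t)$ and is negative on the generators belonging to all other times or edges. For $t=\omega$, the same holds for $p_{s,\omega}+p_{s',\omega}$ with $s\ne s'$. Thus the arcs at $v$ are embedded and disjoint, and their points span extreme rays of $K_v$.

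Each extreme ray contains a generator of $\tilde K_{\tilde v}$. Hence some arc $\tilde\gamma$ at $\tilde v$ meets $\Gamma$ infinitely often.

Extend $\Gamma$ slightly past its ends as an embedded analytic arc. The added parts lie outside $K_v$, because the zeros at $\omega$ in (H2) are simple. Near an accumulation point of $\tilde\gamma^{-1}(\Gamma)$, analyticity puts $\tilde\gamma$ in the extended arc, and hence in $\Gamma$. The set of accumulation points is therefore nonempty, open and closed in $[0,\tilde T]$. So $\tilde\gamma$ lies entirely in $\Gamma$.

The map $v\mapsto\tilde v$ is injective, since the corners are distinct by (H1). We have just shown that $\tilde v$ has at least as many edges as $v$. Summing over $v$ and using the bound on edges, we find that $v\mapsto\tilde v$ is onto and that the numbers of edges at $v$ and $\tilde v$ agree. Each $\Gamma$ thus meets exactly one arc at $\tilde v$, which must cover it. This arc is immersed, and (8) follows. ∎

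At this stage $\theta$ may reverse time, as it does in (5).

### C. Boundary Points with Three Switchings

Fix an oriented edge, $\omega\in\{0,T\}$, a pair $s,p$ as in (H3), and $r>0$. Let $u_\varepsilon$ equal $v'$ on $[s,s+\varepsilon]$ and on the subinterval of $[0,T]$ of length $r\varepsilon$ adjacent to $\omega$. Let it equal $v$ elsewhere. Put $z_\varepsilon=E(u_\varepsilon)$, and let $L_\varepsilon$ be the span of the values of $w_{u_\varepsilon}$ at the three switching times.

The vectors $w(s),w'(s),w(\omega)$ are linearly independent. Indeed, the first two are independent by regularity, and $p_{s,T-\omega}$ annihilates them but not the third.

**Lemma 6.** *There are vectors $p_\varepsilon\in L_\varepsilon^\perp$ with $p_\varepsilon\to p$. There is also an open neighborhood $\mathcal O$ of $p$ such that $L_\varepsilon^\perp\cap\mathcal O\subset N(z_\varepsilon)$ for all small $\varepsilon>0$.*

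*Proof.* Triangulate $\mathcal U$ without adding vertices. Let $P:\mathcal U\to[v,v']$ be the piecewise affine retraction that fixes $v'$ and sends all other vertices to $v$. For a control $u'$, put $u''=P\circ u'$, and let $\bar w$ be the average of $w_u$ over the segment from $u_\varepsilon$ to $u''$.

As $\varepsilon$ and $\|u'-v\|_1$ tend to zero, (4) gives $\bar w\to w$ in $C^1$. So $\bar w(s)$, the quotient $(\bar w(s+\varepsilon)-\bar w(s))/\varepsilon$, and the value of $\bar w$ at the third switching time tend to the three independent vectors above. We can therefore choose $\bar p\to p$ such that
$$\bar p\cdot\bar w=0\quad\text{at the three switching times.}\tag{9}$$
The choice $u'=u_\varepsilon$ gives $p_\varepsilon$.

We claim that if $\varepsilon$, $\|u'-v\|_1$ and $|\bar p-p|$ are below a fixed threshold and (9) holds, then
$$\bar p\cdot(E(u')-z_\varepsilon)\le0,\quad\text{with equality only if }u'=u_\varepsilon.\tag{10}$$
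By (H2), $p\cdot W_v(t)(h-v)<0$ for every vertex $h\ne v,v'$. The difference $u'(t)-u''(t)$ is a nonnegative combination of these vectors $h-v$. Hence (2) gives $\bar p\cdot(E(u')-E(u''))\le0$, with equality only if $u'=u''$.

Next consider $\bar\varphi=-\bar p\cdot\bar w$. By (4), (H2) and (H3), it is strictly convex on a fixed interval around $s$. It is strictly monotone on a fixed interval at $\omega$, in the same direction as $\varphi$, and it is positive outside these two intervals. By (9), apart from the switching times, it is negative where $u_\varepsilon=v'$ and positive where $u_\varepsilon=v$. Thus (2) gives $\bar p\cdot(E(u'')-z_\varepsilon)\le0$, with equality only if $u''=u_\varepsilon$. This proves (10).

Any control $u'$ reaching $z_\varepsilon$ has $\|u'-v\|_1=O(\varepsilon)$ by Lemma 4. For small $\varepsilon$, (10) then shows that $u'=u_\varepsilon$.

Fix such an $\varepsilon$, and let $p'\in L_\varepsilon^\perp$ be within the threshold of $p$. If $E(u')\to z_\varepsilon$, then $\bar w\to w_{u_\varepsilon}$ uniformly, by (3). Since $\dim L_\varepsilon=3$, we can satisfy (9) with $\bar p\to p'$. Now (10) yields
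$$p'\cdot(E(u')-z_\varepsilon)\le|p'-\bar p|\,|E(u')-z_\varepsilon|=o(|E(u')-z_\varepsilon|).$$
Hence $p'\in N(z_\varepsilon)$. ∎

For an edge of $\mathcal U$ and its matched edge, define
$$k_\sigma=(e^{-\sigma Y})^*g,\qquad \tilde k_\tau=(e^{-\tau\tilde Y})^*\tilde g.$$
The next lemma gives an exact relation between the two models.

**Lemma 7.** *Take $\omega=\theta(\tilde T)$. Then there are $\tau_\varepsilon\to0$ with $\tilde k_{\tau_\varepsilon}(z_\varepsilon)\in L_\varepsilon$ for all small $\varepsilon>0$.*

*Proof.* Let $\tilde u_\varepsilon$ be a control of $\tilde{\mathcal M}$ reaching $z_\varepsilon$. By Lemma 4, $\|\tilde u_\varepsilon-\tilde v\|_1=O(\varepsilon)$. By (H2) and Lemma 5, $p\cdot\tilde W_{\tilde v}(t)(h-\tilde v)<0$ for every vertex $h$ off the matched edge. Lemma 1, applied with $p_\varepsilon$, shows that $\tilde u_\varepsilon$ takes values in that edge.

By (4) and (8), the function $\tilde\varphi_\varepsilon=-p_\varepsilon\cdot\tilde w_{\tilde u_\varepsilon}$ tends to $\rho\,(\varphi\circ\theta)$ in $C^1$. Therefore $\tilde u_\varepsilon=\tilde v$ outside shrinking neighborhoods of $\theta^{-1}(s)$ and $\tilde T$. Also, $\tilde\varphi_\varepsilon$ is strictly decreasing on a fixed interval ending at $\tilde T$.

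Suppose that $\tilde u_\varepsilon=\tilde v$ on this interval for a sequence $\varepsilon\to0$. By (7) for $\tilde{\mathcal M}$, every limit of $(z_\varepsilon-c_v)/\varepsilon$ along that sequence is a multiple of $w(s)$. By (7) for $\mathcal M$, the limit is $w(s)+rw(\omega)$, a contradiction.

Hence $\tilde u_\varepsilon$ switches at a time $\tilde T-\tau_\varepsilon$, with $0<\tau_\varepsilon\to0$, from $\tilde v$ to the other end of the edge, and stays there. At the switch, $\tilde w_{\tilde u_\varepsilon}$ equals $\tilde k_{\tau_\varepsilon}(z_\varepsilon)$. Lemma 1 and continuity show that every vector of $N(z_\varepsilon)$ annihilates it. By Lemma 6, $N(z_\varepsilon)$ contains a nonempty relatively open subset of $L_\varepsilon^\perp$. ∎

### D. From the Boundary to an Open Set

Lemma 7 concerns only a three-parameter family of points. The following variant of Osgood's argument extends such a relation to a full neighborhood.

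**Lemma 8.** *Let $n\ge5$. Let $b(\xi)$ and $\chi(\tau,\xi)$ be analytic $\mathbb R^n$-valued maps near $\xi=0\in\mathbb R^d$ and $\tau=0\in\mathbb R$. Assume that $\chi(0,0)\in\mathbb Rb(0)$ and that $b(0),\partial_\tau\chi(0,0)$ are independent. Let $\Xi(\varepsilon,a,a',\zeta)\in\mathbb R^d$ be a polynomial map that vanishes for $\varepsilon=0$ and is an invertible affine function of $\zeta\in\mathbb R^d$ for $\varepsilon\ne0$.*

*Suppose that for every $\pi$ in a Zariski dense subset of $\mathbb R^{2n+d}$ there are $\pi_\varepsilon=(a_\varepsilon,a'_\varepsilon,\zeta_\varepsilon)\to\pi$ and $\tau_\varepsilon\to0$, as $\varepsilon\downarrow0$, such that*
$$a_\varepsilon\wedge a_\varepsilon'\wedge b(\xi_\varepsilon)\wedge\chi(\tau_\varepsilon,\xi_\varepsilon)=0,\qquad \xi_\varepsilon=\Xi(\varepsilon,\pi_\varepsilon).$$
*Then there is an analytic function $S$, with $S(0)=0$, such that $\chi(S(\xi),\xi)\in\mathbb Rb(\xi)$ for all $\xi$ near $0$.*

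*Proof.* Choose constant vectors $d_5,\dots,d_n$ so that
$$\Delta(a,a')=\det(a,a',b(0),\partial_\tau\chi(0,0),d_5,\dots,d_n)$$
is a nonzero polynomial. Where $\Delta\ne0$, the implicit function theorem solves
$$\det(a,a',b(\xi),\chi(\tau,\xi),d_5,\dots,d_n)=0$$
locally uniquely as $\tau=S(\xi,a,a')$, with $S(0,a,a')=0$. By implicit differentiation, the Taylor coefficients of $S$ in $\xi$ lie in $\mathbb R[a,a',1/\Delta]$. The same is true of the components of
$$\Lambda(\xi,a,a')=a\wedge a'\wedge b(\xi)\wedge\chi(S(\xi,a,a'),\xi).$$
For $\pi=(a,a',\zeta)$ we thus have a locally uniformly convergent expansion
$$\Lambda(\Xi(\varepsilon,\pi),a,a')=\sum_j\varepsilon^j\Lambda_j(\pi),$$
whose coefficients have components in $\mathbb R[\pi,1/\Delta]$.

Suppose that $\Lambda_j$ is the first nonzero coefficient. Take $\pi$ in the dense set with $\Delta\ne0$. Local uniqueness gives $\tau_\varepsilon=S(\xi_\varepsilon,a_\varepsilon,a'_\varepsilon)$, so the series vanishes at $(\varepsilon,\pi_\varepsilon)$. Dividing by $\varepsilon^j$ and passing to the limit gives $\Lambda_j(\pi)=0$. Zariski density forces $\Lambda_j=0$, a contradiction.

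All coefficients therefore vanish. Fixing a small $\varepsilon\ne0$ and varying $\pi$, we see that $\Lambda$ vanishes on an open set. By analyticity, it vanishes for all small $\xi$ and all $(a,a')$ in a small ball on which $\Delta\neq0$. There,
$$\chi(S(\xi,a,a'),\xi)=\alpha a+\alpha'a'+\gamma b(\xi)$$
for some scalars $\alpha,\alpha',\gamma$.

Fix $\xi$ and $a'$. The vectors $a$ for which $\alpha\ne0$ lie in the image of the smooth map
$$(\tau,\alpha,\alpha',\gamma)\mapsto(\chi(\tau,\xi)-\alpha'a'-\gamma b(\xi))/\alpha.$$
This image is a null set, since $n\ge5$. The same argument applies to $\alpha'$. Hence $\chi(S(\xi,a,a'),\xi)\in\mathbb Rb(\xi)$ for almost every $(a,a')$ in the ball, and for all of them by continuity. Fixing one such pair proves the lemma. ∎

### E. Proof of Theorem 1

Translate so that $x_0=0$. Fix matched edges at $v$ and $\tilde v$, and let $\omega=\theta(\tilde T)$.

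*Step 1: expansions.* In the coordinates $x(t)=e^{tX}y(t)$, the control $v+\alpha(v'-v)$ gives $\dot y=\alpha g_t(y)$. Also $w(t)=De^{TX}(0)A(t)$.

For the control $u_\varepsilon$, let $y_1=O(\varepsilon)$ be the state at time $s$, and let $y$ be the state at time $s+\varepsilon$. The linearized flow between these times is $J=I+\varepsilon Dg_s(0)+O(\varepsilon^2)$. Taylor expansion gives
$$\begin{aligned}
y&=y_1+\varepsilon g_s(y_1)+\tfrac12\varepsilon^2(B+Q)(s)+O(\varepsilon^3),\\
g_{s+\varepsilon}(y)&=g_s(y_1)+\varepsilon(B+Q)(s)+O(\varepsilon^2),\\
Jg_s(y_1)&=g_s(y_1)+\varepsilon Q(s)+O(\varepsilon^2).
\end{aligned}$$
The last two vectors are the contributions of the two interior switchings to $L_\varepsilon$, expressed at $y$. They span the same plane as
$$a_\varepsilon=g_{s+\varepsilon}(y),\qquad a'_\varepsilon=(a_\varepsilon-Jg_s(y_1))/\varepsilon.$$
The expansions show that
$$a_\varepsilon\to A(s),\qquad a'_\varepsilon\to B(s),\qquad \frac{y-y_1-\varepsilon a_\varepsilon}{\varepsilon^2}\to-\tfrac12(B+Q)(s).\tag{11}$$

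We apply Lemma 8 twice. In both cases $b(0)=A(\omega)$ and $\chi(\tau,0)=De^{TX}(0)^{-1}\tilde k_\tau(c_v)$. At $\tau=0$, the value and derivative of $\tilde k_\tau(c_v)$ are $\tilde w(\tilde T)$ and $-\tilde w'(\tilde T)$. So (8) and regularity give the assumptions on $b$ and $\chi$.

*Step 2: time is not reversed.* Suppose that $\omega=0$, and take $r=1$. With $\nu=(B+Q)(0)$, the initial arc gives $y_1=\varepsilon A(0)+\frac12\varepsilon^2\nu+O(\varepsilon^3)$. Its switching contributes the vector
$$Jg_\varepsilon(y_1)=A(0)+\varepsilon(\nu+C(s))+O(\varepsilon^2).$$
In Lemma 8 take $\xi=(y,y')\in\mathbb R^{2n}$, $\zeta=(q,q')$, and
$$b(\xi)=A(0)+y',\qquad \chi(\tau,\xi)=\big((e^{TX})^*\tilde k_\tau\big)(y),\qquad \Xi=(\varepsilon a+\varepsilon A(0)+\varepsilon^2q,\ \varepsilon q').$$
Lemma 7 supplies the wedge relation. By (11), the limit points are
$$\pi=\big(A(s),\ B(s),\ \tfrac12(\nu-B(s)-Q(s)),\ \nu+C(s)\big).$$
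As $s$ ranges over the interval in (H3), these points are Zariski dense, by (G2) and analyticity.

Apply the conclusion of Lemma 8 at $y=0$. It says that every vector near $A(0)$ is a multiple of some point of the curve $\chi(\tau,0)$, which does not vanish near $\tau=0$. These multiples form a two-parameter family and cannot fill an open subset of $\mathbb R^n$. Hence $\omega=T$.

*Step 3: the cone fields agree.* Now $y_1=0$. Put $\Psi_\sigma=e^{\sigma Y}\circ e^{(T-\sigma)X}$, so that $z_\varepsilon=\Psi_{r\varepsilon}(y)$. In Lemma 8 take $\xi=(y,\sigma)$, $\zeta=(q,r)$, and
$$b(\xi)=g_{T-\sigma}(y)=(\Psi_\sigma^*k_\sigma)(y),\qquad \chi(\tau,\xi)=(\Psi_\sigma^*\tilde k_\tau)(y),\qquad \Xi=(\varepsilon a+\varepsilon^2q,\ \varepsilon r).$$
Lemma 7 again supplies the wedge relation. The limit points $(A(s),B(s),-\frac12(B+Q)(s),r)$, with $r>0$, are Zariski dense.

Transporting the conclusion by $\Psi_\sigma$, we obtain analytic functions $\mu\ne0$ and $S$ such that
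$$k_\sigma(z)=\mu(\sigma,z)\,\tilde k_{S(\sigma,z)}(z)\tag{12}$$
for all $(\sigma,z)$ in a neighborhood of $(0,c_v)$.

*Step 4: the cone field determines $Y$.* By regularity, $k_\sigma$ and $\partial_\sigma k_\sigma$ are independent near $(0,c_v)$. By (12), they span the same plane as $\tilde k_\tau$ and $\partial_\tau\tilde k_\tau$ at $\tau=S$. Since $[\tilde Y,\tilde k_\tau]=-\partial_\tau\tilde k_\tau$, equation (12) also gives
$$[\tilde Y,k_\sigma]=(\tilde Y\mu)\,\tilde k_\tau+\mu\,(\tilde YS-1)\,\partial_\tau\tilde k_\tau,\qquad \tau=S.$$
Therefore
$$\big(Dk_\sigma\,\tilde Y-D\tilde Y\,k_\sigma\big)\wedge k_\sigma\wedge\partial_\sigma k_\sigma=0.$$
In other words, $(\tilde Y(z),D\tilde Y(z))$ solves (6) for the reversed edge $(v',v)$, with base point $z$ and $t=-\sigma$.

Condition (G3) asserts that some minor is nonzero at $x_0$, and this minor is analytic in the base point on $\Omega$. So (G3) holds on an open dense set, as does $Y\ne0$. On some ball near $c_v$ we thus have
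$$\tilde Y=\kappa Y,\qquad D\tilde Y=\kappa DY+\lambda I$$
for scalar functions $\kappa,\lambda$, with $\kappa$ analytic. Differentiating the first identity gives $Y\,d\kappa=\lambda I$. The left side has rank at most one, so $\lambda=0$ and $\kappa$ is constant. By analyticity, $\tilde Y=\kappa Y$ on $\Omega$. Also $\kappa\ne0$, since $[\tilde Y,\tilde g](c_v)\ne0$.

*Step 5: the constants agree.* By (H1), the fields of any two or three distinct vertices of $\mathcal U$ are independent at each corner. By Step 4, each $X_h$ has a nonzero constant multiple among the vertex fields of $\tilde{\mathcal M}$. The polytopes have equally many vertices, so those fields are exactly $\kappa_hX_h$, one for each $h$.

Fix an edge $(v,v')$ and write $\tilde X_{\tilde v}=\kappa_hX_h$. The other end of the matched edge has field $\kappa_{v'}X_{v'}$, so $h\ne v'$. Since $\theta(\tilde T)=T$, equation (8) gives
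$$\kappa_{v'}X_{v'}-\kappa_hX_h=\rho(\tilde T)(X_{v'}-X_v)\quad\text{at }c_v.$$
Independence forces $h=v$ and $\kappa_v=\kappa_{v'}=\rho(\tilde T)>0$. The edge graph of $\mathcal U$ is connected, so $\tilde X_{\tilde v}=\kappa X_v$ for all $v$, with a single $\kappa>0$.

Finally, $\tilde w(\tilde T-\tau)=\kappa w(T-\kappa\tau)$ for small $\tau\ge0$. Distinct times give distinct rays $\mathbb R_+w(t)$, so $\theta(\tilde T-\tau)=T-\kappa\tau$. By analyticity this holds for all $\tau\in[0,\tilde T]$. As $\theta(0)=0$, we get $\kappa\tilde T=T$. Hence $\tilde T\tilde X_{\tilde v}=TX_v$, and
$$\tilde x_0=e^{-\tilde T\tilde X_{\tilde v}}c_v=e^{-TX_v}c_v=x_0.$$
This completes the proof. ∎

## IV. Recovering the System Dynamics

We turn to Problem 2. Let $\{\mathcal M_\vartheta\}$ be a family of regular models with input set $\mathcal U$ and with time normalized to $T=1$, indexed by a compact metric space. Assume that all trajectories lie in one compact subset of $\Omega$. Assume also that $x_0$ and $(f,G)$ depend continuously on $\vartheta$, the latter in $C^1$ on compact sets. Write $d_H$ for the Hausdorff distance.

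**Theorem 2.** *Let $\mathcal M$ be generic with a proper horizon, and suppose the family contains a model equivalent to $\mathcal M$. Let $\mathcal Z_j$ be nonempty compact sets with $d_H(\mathcal Z_j,\mathcal R)\to0$, and let $\vartheta_j$ minimize $d_H(\mathcal R_\vartheta,\mathcal Z_j)$. Then the fitted initial states converge to $x_0$, and the fitted velocity sets converge to $T(f(x)+G(x)\mathcal U)$ locally uniformly on $\Omega$.*

*Proof.* By Grönwall's inequality, $\vartheta\mapsto\mathcal R_\vartheta$ is continuous, so minimizers exist. Minimality gives $d_H(\mathcal R_{\vartheta_j},\mathcal R)\le2d_H(\mathcal Z_j,\mathcal R)\to0$. Every limit point of $(\vartheta_j)$ thus has reachable set $\mathcal R$ and is equivalent to $\mathcal M$ by Theorem 1. Compactness gives the stated convergence. ∎

For example, $\mathcal Z_j$ may consist of the states of $j$ agents drawn independently from an unknown distribution with support $\mathcal R$. Then $d_H(\mathcal Z_j,\mathcal R)\to0$ almost surely, so the estimate from one observation of the swarm is consistent as the swarm grows.

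## V. Examples

### A. Weakly Nonlinear Systems over Long Horizons

Let $\dot x=Fx+bu$, $u\in[-1,1]$, be controllable, with $n\ge5$ and real eigenvalues. Fix any $T>0$. Choose $x_0$ so that $Fc_v$ and $b$ are independent at both corners. This holds for almost every $x_0$, because $F$ has rank at least $n-1$.

By (5), this system is not determined by $\mathcal R$. We show that Theorem 1 nevertheless applies, at the same horizon $T$, to almost every sufficiently small quadratic perturbation. By Lemma 2, it suffices to check that $T$ is proper for all small perturbations.

Regularity and independence at the corners persist. A left eigenvector $\ell$ of $F$ has $\ell\cdot b\ne0$, so $\ell\cdot e^{(T-t)F}b$ has a fixed sign. The same is true of $\ell\cdot W_u(t)$ after a small perturbation. By (2), this gives (H1).

Now restrict $p$ to a four-dimensional $F^{\mathsf T}$-invariant subspace. For $p\ne0$, the unperturbed function $\varphi$ is a nonzero solution of a fourth-order linear equation with constant coefficients and real characteristic roots. By Rolle's theorem it has at most three zeros, counted with multiplicity. For every $s\in[0,T]$, the conditions
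$$\varphi[s]=\varphi[s,s]=\varphi[s,s,\omega]=0,\qquad \varphi[s,s,\omega,\omega]=\pm1,$$
with signs as in Lemma 3, therefore determine $p$. They also imply that $\varphi[s,s,\omega,t]\ne0$ on $[0,T]^2$. These properties persist under small perturbations by compactness, which gives (H2).

For $s\in(T/3,2T/3)$, the number $\varphi''(s)$ has a positive lower bound, while $\beta$ tends to zero with the perturbation. This gives (H3).

### B. Smooth Models

Analyticity of the competing model cannot be weakened to smoothness. For a generic model, (G2) implies that the vectors $w(t)$ span $\mathbb R^n$. By (2), $E$ is then open at constant controls in the interior of $\mathcal U$ close to $v$. So $\mathcal R$ has an interior point $z$.

Take a smooth diffeomorphism that is the identity outside a small ball around $z$, fixes $z$, and whose derivative there moves the polytope $f(z)+G(z)\mathcal U$. It transforms $\mathcal M$ into a smooth, regular, inequivalent model with the same reachable set.

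## VI. Conclusion

We have shown that, for a generic analytic control-affine system with polytopic inputs and $n\ge m+4$, one reachable set at a proper horizon determines the initial state and the dynamics up to the unit of time. All sufficiently short horizons are proper. Uniqueness holds among regular analytic models with no more input edges, and only the parts of the set near its corners are needed.

Several questions remain open. We do not know whether the dimension bound is optimal, or whether the restrictions on competing models can be removed. Our generic conditions exclude initial states at equilibrium. Finally, the proof relies on analytic continuation, and Theorem 2 gives neither a convergence rate nor an efficient algorithm. Obtaining these for polynomial systems of fixed degree is a natural next problem.
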